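# THRESHOLDS FOR CONSTRAINT REDUCTION ON RANDOM LINEAR PROGRAMS OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximizing a linear function of $m$ variables subject to $n$ random constraints tangent to the unit sphere. On this family, Tits, Absil, and Woessner observed that the iteration count of their primal-dual affine-scaling algorithm hardly changes when only the $M$ most nearly active constraints are kept in the normal matrix. We analyze the same algorithm from the same starting point, with $M\approx n^\gamma$ and $n\to\infty$. The dimension $m$, the algorithm's parameters, and the relative accuracy $\varepsilon$ are fixed, and all statements hold with probability tending to one. Without reduction, the count is bounded. For $\gamma<2/(m+1)$ outside an explicit discrete set, the step fraction $\beta$ has a critical value $\beta_c\approx0.8565$, independent of $m$. For all but countably many $\beta<\beta_c$, the count is $O(1+\log(1/\varepsilon))$, even with $M=\lceil\log^3n\rceil$. For $\beta>\beta_c$ and small $\varepsilon$, it is at least of order $(n/M)^{1/(m-1)}$; this order is exact if $m\ge4$ and $\gamma<1/(2m-1)$. For $m\ge5$, $2/(m+1)<\gamma<1$, and $\varepsilon<1-\beta$, the count is of exact order $\min\{M,n/M\}$.

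**Key words.** linear programming, constraint reduction, affine scaling, average-case analysis, iteration lower bounds

**AMS subject classifications.** 90C05, 90C34, 90C51, 60D05

## 1. Introduction.

Consider the linear program

$$\max\ b^Ty\quad\text{subject to}\quad a_i^Ty\le1,\qquad i=1,\dots,n,\tag{1.1}$$

where $b\in\mathbb R^m\setminus\{0\}$, $m\ge2$, and the $a_i$ are independent and uniformly distributed on the unit sphere. For large $n$, this is a fine discretization of a semi-infinite program over the unit ball.

Problem (1.1) is the first test problem of Tits, Absil, and Woessner [TAW06]. Their algorithm rPDAS, derived from that of [TZ94], forms its normal matrix from the $M$ constraints with the smallest slacks. Under nondegeneracy assumptions, they prove global and local quadratic convergence with $M$ as small as $m$. The finding they single out, however, is experimental: on (1.1), the number of iterations stays almost constant until $M$ is a small fraction of $n$. We ask how far this plateau extends when the discretization is refined.

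Later analyses, such as [WNTO12] and [LT19], extend the convergence theory to predictor-corrector methods and to other selection rules. Park and O'Leary [PO15] obtain a polynomial bound for a different algorithm, in which the number of retained constraints is not prescribed. To our knowledge, no iteration count has been established for a constraint-reduced method as a function of $M$ on a random model. For the simplex method, (1.1) is the classical model of Borgwardt [Bor87]. With $m$ fixed, the expected length of a shadow-vertex path is of order $n^{1/(m-1)}$, and so is the typical diameter of the feasible set [BDGHL22].

The work closest to ours concerns unreduced methods. Vanderbei [Van95] showed that, from suitable starting points, affine scaling converges to a nonoptimal boundary point of a semi-infinite program; see [MV99] for primal-dual methods in semidefinite programming. We borrow from these papers the idea of jamming against a curved boundary. Here, in contrast, the start is the center of the ball, the unreduced method succeeds, and the jamming is set off by sampling error that the reduction amplifies. Our critical step fraction is unrelated to the value $2/3$ that arises from degeneracy [HV93].

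Our results are summarized below for $M=\lceil n^\gamma\rceil$, where $\gamma=0$ stands for $M=\lceil\log^3n\rceil$. The last column gives the number of iterations needed to reach a fixed, sufficiently small relative accuracy $\varepsilon$, with $m$ fixed and with probability tending to one as $n\to\infty$. In the first two rows, the values of $\gamma$ listed in Assumption 1 are excluded.

| Working set | Step fraction | Iterations |
|---|---|---|
| $0\le\gamma<2/(m+1)$ | all but countably many $\beta<\beta_c$ | $O(\log(1/\varepsilon))$ |
| $0\le\gamma<2/(m+1)$ | $\beta>\beta_c$ | $\Omega((n/M)^{1/(m-1)})$ |
| $0\le\gamma<1/(2m-1)$, $m\ge4$ | $\beta>\beta_c$ | $\Theta((n/M)^{1/(m-1)})$ |
| $2/(m+1)<\gamma<1$, $m\ge5$ | any | $\Theta(\min\{M,n/M\})$ |
| $M=n$ | any | bounded in $n$ |

The value used in [TAW06] is $\beta=0.99$. With it, and with $m\ge5$, the iteration count grows at least like a power of $n$ for all but countably many $\gamma<1$. With a step fraction below $\beta_c$, polylogarithmically many constraints can suffice, while keeping $\sqrt n$ of them costs of order $\sqrt n$ iterations.

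Section 2 states the algorithm and derives a formula for its search direction. Small working sets are treated in section 3, and large ones in section 4. Section 5 discusses the scope of the results. The probabilistic estimates are proved in the appendix.

## 2. Preliminaries.

Let $A:=[a_1,\dots,a_n]$, let $e$ be the vector of ones, and let $F$ be the feasible set of (1.1). We write $v_-:=\min\{v,0\}$ componentwise. The iteration of [TAW06], with the selection rule of their experiments, reads as follows. Arithmetic is exact.

**Iteration rPDAS.**

*Parameters.* $\beta\in(0,1)$, $0<\underline x<x_{\max}$, and $M$.

*Data.* $y$ with $s:=e-A^Ty>0$, and $x>0$.

*Step 1.* Let $Q$ index $M$ smallest entries of $s$. Compute $\Delta y$ and $\tilde x\in\mathbb R^n$ from

$$\sum_{i\in Q}\frac{x_i}{s_i}a_ia_i^T\,\Delta y=b,\qquad \tilde x_i:=\frac{x_i}{s_i}a_i^T\Delta y.\tag{2.1}$$

*Step 2.* With $\bar t:=\sup\{t:y+t\Delta y\in F\}$, set

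$$\hat t:=\min\{\max\{\beta\bar t,\ \bar t-\|\Delta y\|\},1\},\qquad y^+:=y+\hat t\Delta y,\tag{2.2}$$

$$\xi^+:=\min\{\|\Delta y\|^2+\|\tilde x_-\|^2,\ \underline x\},\qquad x_i^+:=\min\{\max\{\xi^+,\tilde x_i\},x_{\max}\}.\tag{2.3}$$

The starting point is that of [TAW06, section 3.3], namely $y^0=0$ and

$$x^0=\hat x+\Big(\tfrac94\max\{-\min_i\hat x_i,0\}+\frac{e^T\hat x}{2n}\Big)e,\qquad \hat x:=A^T(AA^T)^{-1}b.$$

All slacks are equal at $y^0$, and we take $Q^0=\{1,\dots,M\}$. Almost surely any $m$ of the $a_i$ are linearly independent, so the iteration is well defined and $b^Ty^k$ increases strictly. For $\varepsilon\in(0,1)$, let

$$T_\varepsilon:=\min\{k:\ b^Ty^k\ge(1-\varepsilon)\max_{y\in F}b^Ty\}.$$

Throughout, $m,b,\beta,\underline x,x_{\max},\varepsilon$, and $\gamma\in[0,1]$ are fixed, $M$ is as in the introduction, and $n\to\infty$. (A random $b$ independent of $A$ is handled by conditioning.) The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on the fixed quantities. These constants and all $o(\cdot)$ terms are uniform over the iterations considered.

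For $\gamma<1$, let $\theta$ be the angular radius of a spherical cap of normalized measure $M/n$. Thus $\theta\asymp(M/n)^{1/(m-1)}\to0$. Put

$$\zeta:=M^{-1/2}\log n\to0,\qquad g:=\frac1{M\theta^2}=n^{\alpha+o(1)},\qquad \alpha:=\frac{2-(m+1)\gamma}{m-1}.$$

The distance between two probability distributions is the largest difference between their integrals of a 1-Lipschitz function.

LEMMA 1. *The following hold on events whose probability tends to one; in* (ii) *and* (iii), $\gamma<1$.

(i) *The empirical distribution of $a_1,\dots,a_n$ is within $o(1)$ of the uniform distribution, and $nx_i^0=m(a_i^Tb+\frac94\|b\|)+o(1)$ for all $i$.*

(ii) *Let $\omega$ be any unit vector, and let $Q$ index $M$ largest values of $a_i^T\omega$. Then, uniformly in $\omega$,*

$$a_i=z_i(\omega+\theta\tau_i),\qquad z_i>0,\quad\tau_i\perp\omega,\quad\|\tau_i\|\le1+o(1)\qquad(i\in Q).$$

*The mean of these $\tau_i$ is $O(\zeta)$, and their empirical distribution is within $o(1)$ of the uniform distribution on the unit ball of $\omega^\perp$.*

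(iii) *$\|\Delta y^0\|\asymp n/M$, and the angle between $\Delta y^0$ and $b$ lies in $[M^{-1/2}/\log n,\ \zeta]$.*

From now on we argue deterministically on these events, for $n$ large. With $B$ the unit ball, Lemma 1 gives

$$B\subseteq F\subseteq(1+o(1))B,\qquad\text{and}\quad F\subseteq(1+o(\theta^2))B\ \text{ if }\gamma<1.\tag{2.4}$$

The last inclusion holds because $\min_{i\in Q}\|\tau_i\|=o(1)$. In particular, the optimal value is $\|b\|+o(1)$, and all slacks are at most 3. Part (i) also gives

$$\sum_{i=1}^n(a_i^Tv)_-^2\asymp n\|v\|^2\qquad\forall v\in\mathbb R^m.\tag{2.5}$$

Consequently,

$$\xi^+=\underline x\quad\text{whenever }x\ge\underline xe\text{ and }n\|\Delta y\|^2\to\infty.\tag{2.6}$$

For the rest of this section, let $\gamma<1$. Write an iterate other than $y^0$ as $y=r\omega$ with $r=\|y\|$. Its working set is then as in Lemma 1(ii). Let $\delta:=1-r^2$, let $\varphi<\pi/2$ be the angle between $y$ and $b$, and let $\ell:=\|y^+-y\|$. Split $b$ and $\Delta y$ into radial and tangential parts:

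$$b=b_r\omega+b_t,\qquad\Delta y=\Delta_r\omega+\Delta_t,\qquad b_t,\Delta_t\perp\omega.$$

Note that $b_r>0$ and $\|b_t\|\asymp\varphi$. Define

$$W:=\sum_{i\in Q}\frac{x_iz_i^2}{s_i},\qquad \pi_i:=\frac{x_iz_i^2}{Ws_i}.$$

Let $\bar\tau$ and $\Gamma$ be the mean and covariance of the $\tau_i$ under the probabilities $\pi_i$, with $\Gamma$ viewed as an operator on $\omega^\perp$.

LEMMA 2. *For every $x>0$,*

$$\Delta_t=(\theta^2W\Gamma)^{-1}(b_t-\theta b_r\bar\tau),\qquad\Delta_r=\frac{b_r}W-\theta\bar\tau^T\Delta_t.\tag{2.7}$$

*Moreover, for a step of any length $\ell$ along $\Delta y$,*

$$\delta^+\le\delta-\ell^2+5\theta\ell.\tag{2.8}$$

*Proof.* System (2.1) reads $W\sum_{i\in Q}\pi_i(\omega+\theta\tau_i)(\Delta_r+\theta\tau_i^T\Delta_t)=b$. Its component along $\omega$ is the second formula in (2.7). Substituting that formula into the tangential component gives the first. Since $b_r>0$, we have $\Delta_r\ge-2\theta\|\Delta y\|$. Now (2.8) follows from $\|y^+\|^2=r^2+2r\hat t\Delta_r+\ell^2$ and $r\le1+o(1)$. $\square$

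Thus the tangential part of $b$ is magnified by a factor of order $\theta^{-2}$ relative to the radial part, provided the weights are comparable. The next lemma makes this precise.

LEMMA 3. (i) *Fix $c_0>0$. Suppose that $\underline xe\le x\le x_{\max}e$, $\delta\ge c_0\theta^2$, and $\varphi/\theta\to\infty$. Then, with constants that may depend on $c_0$,*

$$\|\Delta y\|\asymp g\delta\varphi,\qquad|\Delta_r|\lesssim\theta\|\Delta y\|,\qquad b^T\Delta y\gtrsim\varphi\|\Delta y\|,\qquad\bar t\,\|\Delta y\|\asymp\sqrt\delta.$$

(ii) *Suppose that $x_i=\xi$ for all $i\in Q$ and that $\delta\gtrsim1$. Then*

$$W=(1+o(1))\frac{\xi M}{1-r},\qquad\bar\tau=O(\zeta+\theta^2),\qquad\Gamma=\frac{I+o(1)}{m+1}.$$

*Proof.* For $i\in Q$ we have $z_i=1-O(\theta^2)$ and $1-r\le s_i\le1-r+O(\theta^2)$.

In case (ii), this gives the value of $W$ and $\pi_i=(1+O(\theta^2))/M$. The other two estimates follow from Lemma 1(ii), since the uniform distribution on the unit ball of $\omega^\perp$ has covariance $I/(m+1)$.

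In case (i), it gives $W\asymp M/\delta$ and $\pi_i\asymp1/M$, so the eigenvalues of $\Gamma$ are $\asymp1$. The first three claims then follow from (2.7) and the identity

$$b^T\Delta y=b_r^2/W+(b_t-\theta b_r\bar\tau)^T\Delta_t.$$

By (2.4), the distance $\bar\ell:=\bar t\|\Delta y\|$ satisfies $\bar\ell^2+O(\theta)\bar\ell=\delta+o(\theta^2)$. This gives the last claim. $\square$

LEMMA 4. *At $y^1$ we have $r=\beta+o(1)$, $M^{-1/2}/\log n\le\varphi\le\zeta$, and $x^1=\underline xe$.*

*Proof.* By Lemma 1(iii) and (2.4), $\|\Delta y^0\|\to\infty$ and $\bar t\|\Delta y^0\|\to1$. Hence $\hat t=\beta\bar t$ and $\xi^+=\underline x$, while $\tilde x_i=O(1/M)$ for all $i$. $\square$

## 3. Small working sets.

The following assumption is in force throughout this section.

ASSUMPTION 1. *$0\le\gamma<2/(m+1)$, and $\gamma\ne4j/(m-1+2j(m+1))$ for $j=1,2,\dots$.*

Equivalently, $\alpha>0$ and $\gamma/(2\alpha)$ is not a positive integer. We put $J:=\lfloor\gamma/(2\alpha)\rfloor$.

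### 3.1. A limiting recursion.

We will show that, after $J+1$ iterations, the algorithm imitates the following process in the unit ball. Start at $\beta b/\|b\|$. At each step, move orthogonally to the current radius, toward $b$, by the fraction $\beta$ of the distance to the sphere.

Let $q:=\sqrt{1-\beta^2}$. The $k$th point of this process has norm $r_k:=\sqrt{1-q^{2k}}$. The step from it has length $\beta q^k$ and subtends an angle $\psi_k$ with $\tan\psi_k=\beta q^k/r_k$ and $\sin\psi_k=\beta q^k/r_{k+1}$. With $\varphi_k$ the angle between the $k$th point and $b$, we therefore have

$$\psi_1=\arctan q,\quad\psi_{k+1}=\arctan(q\sin\psi_k),\qquad\varphi_1=0,\quad\varphi_{k+1}=|\varphi_k-\psi_k|.\tag{3.1}$$

The first step leads away from the solution. The issue is whether the later steps are long enough to undo it.

LEMMA 5. *The equation $\psi_1=\sum_{k\ge2}\psi_k$ has a unique solution $\beta=\beta_c$ in $(0,1)$, and $\beta_c<\sqrt3/2$.*

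(i) *If $\beta<\beta_c$, then $\varphi_k\le q^k/(1-q)$ for all $k$. Except for countably many such $\beta$, also $\varphi_k>0$ for all $k\ge2$.*

(ii) *If $\beta>\beta_c$, then $\varphi_2,\varphi_3,\dots$ decrease to $\varphi_\infty:=\psi_1-\sum_{k\ge2}\psi_k>0$.*

*Proof.* Let $R(q):=\sum_{k\ge2}\psi_k/\psi_1$. Since $\psi_{k+1}<q\psi_k$, the function $R$ is continuous on $(0,1)$, and $R(q)<1$ for $q\le1/2$. As $q\to1$, $\psi_k\to\operatorname{arccot}\sqrt k$, so $R(q)\to\infty$.

Put $E_k:=d\log\psi_k/d\log q$. Differentiating (3.1) gives

$$E_1=\frac{\sin2\psi_1}{2\psi_1},\qquad E_{k+1}=\frac{\sin2\psi_{k+1}}{2\psi_{k+1}}\,(1+E_k\psi_k\cot\psi_k)>E_1.$$

So $R$ is strictly increasing. This proves the claims about $\beta_c$, and (ii).

For (i) we use the greedy argument familiar from Kakeya's theorem on subsums [Kak14]. The map $\psi\mapsto\arctan(q\sin\psi)$ is concave on $[0,\pi/2]$ and vanishes at zero, so $\psi_{k+1}/\psi_k$ increases with $k$. Let $S_k:=\sum_{j\ge k}\psi_j$. It follows that $S_{k+1}/\psi_k\ge R(q)>1$ for every $k$. If $\varphi_k\le S_k$, then

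$$\varphi_{k+1}\le\max\{S_k-\psi_k,\ \psi_k\}=S_{k+1}.$$

Thus $\varphi_k\le S_k\le q^k/(1-q)$ for all $k$.

Finally, $\varphi_k=0$ with $k\ge2$ forces one of the sums $\psi_1\pm\dots\pm\psi_{k-1}$ to vanish. Each such sum is real analytic in $q\in(0,1)$ and positive for $q\le1/2$, so it has countably many zeros. $\square$

Numerical evaluation gives $\beta_c\approx0.8565$.

LEMMA 6. *Fix $k\ge1$, and suppose that $\varphi_j>0$ for $2\le j\le k$. Then at $y^{J+k}$,*

$$r\to r_k,\qquad\varphi\to\varphi_k,\qquad g\varphi\to\infty,\qquad\varphi/\theta\to\infty.$$

*Moreover, $\underline xe\le x\le x_{\max}e$, and $x$ is constant on $Q$.*

*Proof.* By Lemma 4, $\varphi/\theta\ge\sqrt g/\log n\to\infty$ at $y^1$.

Consider an iterate with $r=\beta+o(1)$, $x=\underline xe$, $\varphi\ge M^{-1/2}/\log n$, and $g\varphi\to0$. By Lemma 3(i), $\Delta y$ is asymptotically tangential, its norm is $\asymp g\varphi$, and $\bar t\to\infty$. Hence $\hat t=1$, $r^+=\beta+o(1)$, and, since $g\to\infty$, $\varphi^+\asymp g\varphi$. Further, $\tilde x_i=o(1)$ for all $i$, and $n\|\Delta y\|^2\ge n/M\to\infty$. So $x^+=\underline xe$ by (2.6).

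Thus the angle, initially $n^{-\gamma/2+o(1)}$, is multiplied by $n^{\alpha+o(1)}$ at each such iteration. By Assumption 1 this happens exactly $J$ times, after which $\varphi\to0$ and $g\varphi\to\infty$. This proves the case $k=1$.

Suppose that the conclusions hold for $k$ and that $\varphi_{k+1}>0$. By (2.7) and Lemma 3,

$$\|\Delta y\|\to\infty,\qquad\frac{\Delta y}{\|\Delta y\|}=\frac{b_t}{\|b_t\|}+o(1).$$

By (2.4), $\bar t\|\Delta y\|\to q^k$. Hence $\hat t=\beta\bar t$ and

$$y^+=r_k\omega+\beta q^k\,b_t/\|b_t\|+o(1).$$

It follows that $r^+\to r_{k+1}$ and $\varphi^+\to\varphi_{k+1}>0$. Also $\xi^+=\underline x$. For $i$ in the next working set, $a_i^T\Delta y/\|\Delta y\|\to\sin\psi_k>0$. So $\tilde x_i\to\infty$, and $x_i^+=x_{\max}$. $\square$

### 3.2. Iteration counts.

Below the critical step fraction, the iterates zigzag toward the solution at a rate independent of $n$.

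THEOREM 7. *Suppose Assumption 1 holds. For all but countably many $\beta\in(0,\beta_c)$ there is $C=C(m,\beta,\gamma)$ such that, for each fixed $\varepsilon$, with probability tending to one,*

$$T_\varepsilon\le C+\frac{\log(1/\varepsilon)}{\log(1/(1-\beta^2))}.$$

*Proof.* By Lemmas 5(i) and 6, the relative error at $y^{J+k}$ tends to

$$1-r_k\cos\varphi_k\le\big(1+(1-q)^{-2}\big)q^{2k}.$$

Take the least $k$ for which the right side is below $\varepsilon$. $\square$

Above the critical step fraction, the iterates reach the boundary too early and must then creep along it.

THEOREM 8. *Suppose Assumption 1 holds, $\beta>\beta_c$, and $\varepsilon<1-\cos\varphi_\infty$. Then, with probability tending to one,*

$$T_\varepsilon\gtrsim(n/M)^{1/(m-1)}.$$

*Proof.* Fix $\varphi'$ with $\arccos(1-\varepsilon)<\varphi'<\varphi_\infty$. By (2.4), an iterate of accuracy $\varepsilon$ has $\varphi<\varphi'$.

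Let $K\ge2$ be a constant, to be chosen. By Lemma 6, $y^{J+K}$ has $\varphi>\varphi_\infty$ and $\delta=q^{2K}+o(1)$. As the objective increases, $T_\varepsilon>J+K$, and all iterates after $y^0$ have norm at least $\beta/2$. Hence there is $L>0$, independent of $K$, such that the path from $y^{J+K}$ to any later iterate with $\varphi<\varphi'$ has length at least $2L$.

Consider first the steps taken from $y^{J+K}$ on, for as long as $\delta\ge\theta$ and $\varphi\ge\varphi'$. If $x\ge\underline xe$, then Lemma 3(i), with $c_0=1$, gives $\|\Delta y\|\gtrsim g\theta$. So $n\|\Delta y\|^2\gtrsim gn/M\to\infty$, and by (2.6) the inequality $x\ge\underline xe$ persists. The same lemma gives

$$\ell\ge\min\{\beta\bar t,1\}\|\Delta y\|\gtrsim\min\{\sqrt\delta,\ g\delta\}.$$

In particular $\ell/\theta\to\infty$, so (2.8) yields $\ell^2\le2(\delta-\delta^+)$. For each of these steps but the last, $\delta^+\ge\theta$, and

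$$\ell\le\frac{2(\delta-\delta^+)}{\ell}\lesssim\int_{\delta^+}^{\delta}\Big(\frac1{\sqrt v}+\frac1{gv}\Big)dv.$$

For the last step, $\ell\lesssim\sqrt\delta$, because $\delta^+\ge-o(\theta^2)$. Since $g^{-1}\log(1/\theta)\to0$, the total length of these steps is at most $Cq^K+o(1)$, with $C$ independent of $K$. Choose $K$ so that this is less than $L$.

The phase just considered therefore ends at an iterate with $\delta<\theta$, with a length of at least $L$ still to be covered. Suppose that the next $T$ steps have total length $L'\ge L$. Summing (2.8), and using (2.4) and the Cauchy–Schwarz inequality, we get

$$\frac{L'^2}{T}\le\sum\ell^2\le2\theta+5\theta L'.$$

Hence $T\ge L^2/((2+5L)\theta)$. $\square$

*Remark* 1. For $\beta=0.99$ we have $\varphi_\infty\approx0.117$, so the algorithm stalls at a relative error of about $0.7\%$. The last paragraph of the proof uses only (2.4) and (2.8). Once that stage is reached, no other choice of positive weights or feasible step lengths can avoid the bound.

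The exponent in Theorem 8 cannot be increased in general.

THEOREM 9. *Suppose that $m\ge4$, $0\le\gamma<1/(2m-1)$, and $\beta>\beta_c$. Then, with probability tending to one, $T_\varepsilon\lesssim(n/M)^{1/(m-1)}$.*

*Proof.* Assumption 1 holds, and $M^2\theta\to0$. Choose $K$ with $q^{2K}<\varepsilon/2$. We show by induction that the iterates $y^k$ with $J+K\le k<T_\varepsilon$ satisfy

$$x\ge\underline xe,\qquad c_0\theta^2\le\delta\le\varepsilon/2,\tag{3.2}$$

for a constant $c_0>0$ chosen below. Lemma 6 starts the induction.

At such an iterate $\varphi\gtrsim1$, since otherwise the accuracy $\varepsilon$ would have been reached. Lemma 3(i) gives

$$\|\Delta y\|\asymp g\delta\gtrsim1/M,\qquad\bar t\lesssim M\theta\to0,\qquad\bar t/\|\Delta y\|\lesssim M^2\theta\to0.$$

So $\hat t=\beta\bar t$ and $\ell\asymp\sqrt\delta\gtrsim\theta$, and the objective increases by $\gtrsim\theta$. The theorem thus follows from (3.2).

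The bound on $x$ persists by (2.6), as $n/M^2\to\infty$. The upper bound on $\delta$ persists by (2.8): either $\ell\ge5\theta$ and $\delta^+\le\delta$, or $\delta^+\lesssim\theta^2$. It remains to prove the lower bound. In what follows, $c_1,\dots,c_5$ are positive constants independent of $c_0$.

Let $u:=\Delta y/\|\Delta y\|$. The line $y+\sigma u$ meets the unit sphere at $\sigma=-\sigma_1<0$ and $\sigma=\sigma_2>0$, where $\sigma_1\sigma_2=\delta$ and $\sigma_2-\sigma_1=-2y^Tu$. By (2.4), $\beta\sigma_2\le\ell\le(\beta+o(1))\sigma_2$. Hence

$$\delta^+=(\sigma_2-\ell)(\sigma_1+\ell)\ge\tfrac12(1-\beta)(\delta+\ell^2),\qquad\ell\ge-2\beta y^Tu.\tag{3.3}$$

Next, $\pi_i\ge c_1/M$ on $Q$. This is clear when $\delta\ge\theta^2$. When $\delta=D\theta^2$ with $c_0\le D\le1$, we have

$$s_i=(\tfrac12+o(1))\,\theta^2(D+\|\tau_i\|^2).$$

The claim then follows from Lemma 1(ii), because $\|\tau\|^{-2}$ is integrable on a ball of dimension $m-1\ge3$. Consequently, the eigenvalues of $\Gamma$ are bounded above and below independently of $c_0$. With (2.7), this gives

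$$\|\bar\tau\|\le1-c_1+o(1),\qquad b^Tu\ge c_2,\qquad\omega^Tu=-\theta\bar\tau^Tu+O(\theta^2).\tag{3.4}$$

Now let $\kappa\in(0,1)$ be a small constant. Suppose that $y$ and $y^+$ both precede $y^{T_\varepsilon}$ and satisfy (3.2), and that $\delta^+<\kappa\theta^2$. By (3.3), if $\kappa$ is small enough, then $\delta\le\theta^2$ and $\ell\le c_1\theta/4$. By (3.4), the number $h:=u^Ty^+/\theta$ then satisfies $|h|\le1-c_1/2$.

For $i$ in the working set of $y^+$, with $\tau_i$ now taken relative to $y^+$,

$$a_i^Tu=\theta(h+\tau_i^Tu+o(1)),$$

and the slack of constraint $i$ at $y$ is $O(\theta^2)$. Since $\|\Delta y\|/\theta\to\infty$, rule (2.3) gives $x_i^+=x_{\max}$ if $\tau_i^Tu>-h$ and $x_i^+=\underline x$ otherwise, except in a slab of width $o(1)$.

By Lemma 1(ii), $\bar\tau^+$ and $\Gamma^+$ are therefore within $o(1)$ of the mean and covariance of the density proportional to

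$$\frac{\underline x+(x_{\max}-\underline x)\mathbf 1\{\tau^Tu'>-h\}}{\delta^+/\theta^2+\|\tau\|^2}$$

on the unit ball of $(y^+)^\perp$. Here $u'=u+o(1)$ is the normalized projection of $u$ on that subspace. This density is rotationally symmetric about $u'$, so $u'$ is an eigenvector of its covariance. Since $|h|\le1-c_1/2$, its mean is $\lambda u'$ with $\lambda\ge c_3$.

As $u'^Tb_t^+\ge c_2-o(1)$, formula (2.7) at $y^+$ now gives $(\bar\tau^+)^Tu^+\ge c_4$. By (3.4) and (3.3), the following iterate has $\delta^{++}\ge c_5\theta^2$, with $c_5$ independent of $\kappa$.

Take $\kappa\le c_5$ and $c_0:=(1-\beta)\kappa/2$. An iterate with $\delta<\kappa\theta^2$ is then followed by one with $\delta\ge\kappa\theta^2$. By (3.3), an iterate with $\delta\ge\kappa\theta^2$ is followed by one with $\delta\ge c_0\theta^2$. This proves (3.2). $\square$

## 4. Large working sets.

### 4.1. The reduced algorithm.

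When $\gamma>2/(m+1)$ and $m\ge5$, sampling error is no longer amplified, and the iterates stay near the ray through $b$. Progress is now limited by the lower bound $\xi^+$ in (2.3). The term $\|\tilde x_-\|^2$ sums over all $n$ constraints, although the entries of $\tilde x$ are scaled for a problem with $M$ constraints.

ASSUMPTION 2. *$m\ge5$ and $2/(m+1)<\gamma<1$.*

Let $N:=\min\{M,n/M\}$, and let $P$ be the orthogonal projector on $b^\perp$. Put

$$\nu:=\theta(\zeta+\theta^2),\qquad\rho:=\zeta+\theta\sqrt\nu.$$

Under Assumption 2, $\zeta/\theta=\sqrt g\log n\to0$ and $(n/M)\theta^2\asymp\theta^{3-m}\to\infty$. Hence

$$N\theta^2\to\infty,\qquad\nu=o(\theta^2),\qquad\nu=o(\rho),\qquad\rho=o(\theta).\tag{4.1}$$

If $\gamma>1/2$, then also $\rho=o(\theta^2)$, because $2(1-\gamma)/(m-1)<\gamma/2$.

LEMMA 10. *Suppose Assumption 2 holds. From $y^1$ on, and as long as $r\le1-\varepsilon/2$, we have $\|Py\|\le\rho$ and $x=\xi e$, where $\eta:=(1-r)/(\xi M)\lesssim1/N$. Moreover, with $p:=\Delta y/\eta$,*

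$$r^+=r+(\|b\|+o(1))\eta,\qquad1\lesssim\|p\|\lesssim1+\rho/\theta^2,\tag{4.2}$$

$$\|\Delta y\|^2+\|\tilde x_-\|^2\asymp(\eta^2+n/M^2)\|p\|^2.\tag{4.3}$$

*Proof.* The first assertion holds at $y^1$ by Lemma 4. Assume it at the current iterate. Then $\|b_t\|\lesssim\rho$ and $\eta/\theta^2\to0$. By (2.7), Lemma 3(ii), and (4.1), the tangential and radial parts of $p$ are

$$p_t=\frac{m+1}{\theta^2}\,(b_t+o(\rho)),\qquad p_r=\|b\|+o(1).$$

Thus $\|\Delta y\|=o(1)$, and $\hat t=1$. As $\eta\|p_t\|^2\lesssim(\eta/\theta^2)(\rho/\theta)^2\to0$, we obtain (4.2).

We have $Pb_t=-(b_r/r)Py$. Put $\kappa:=(m+1)\eta b_r/(r\theta^2)$, so that $\kappa\to0$ and $\eta=o(\kappa)$. Then

$$Py^+=(1-\kappa)Py+\kappa\,o(\rho),$$

and hence $\|Py^+\|\le\rho$.

Finally, $\tilde x_i=(1-r)a_i^Tp/(Ms_i)$ and $s_i\asymp1$ for all $i$. With (2.5), this gives (4.3). It also gives $|\tilde x_i|\lesssim\|p\|/M$, which is negligible compared with both $\underline x$ and $n\|p\|^2/M^2$. So $x^+=\xi^+e$, with $\xi^+\gtrsim\min\{1,n/M^2\}=N/M$. The constant here does not depend on the one in the induction hypothesis, so the induction closes. $\square$

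THEOREM 11. *Suppose Assumption 2 holds and $\varepsilon<1-\beta$. Then, with probability tending to one,*

$$T_\varepsilon\asymp\min\{M,\ n/M\}.$$

*If $\gamma<1/2$, then more precisely*

$$T_\varepsilon=(1+o(1))\,\frac{\underline xM}{\|b\|}\,\log\frac{1-\beta}\varepsilon.$$

*Proof.* By Lemmas 4 and 10, $T_\varepsilon-1$ is the number of steps that $r$ takes to increase from $\beta+o(1)$ to $1-\varepsilon+o(1)$. The lower bound follows from (4.2) and $\eta\lesssim1/N$.

If $\gamma\le1/2$, then $\xi\le\underline x$ gives $\eta\gtrsim1/M\asymp1/N$, which proves the upper bound. If $\gamma<1/2$, then (4.3) shows that $\xi=\underline x$ throughout. In that case

$$1-r^+=(1-r)\Big(1-\frac{\|b\|+o(1)}{\underline xM}\Big),$$

and the asymptotic formula follows.

If $\gamma>1/2$, then $\|p\|\asymp1$, and (4.3) gives

$$1/\eta^+\asymp M\eta^2+N.$$

For $\gamma\le3/4$ we have $M\eta^2\lesssim M/N^2\lesssim N$, so $\eta^+\asymp1/N$ at every step. For $\gamma>3/4$, suppose that $M\eta^2\le N$, as is the case at $y^1$. Then $\eta^+\asymp1/N$ and $\eta^{++}\lesssim N^2/M$, so $M(\eta^{++})^2\lesssim N^4/M=o(N)$. Hence $\eta\asymp1/N$ at every second step. In both cases the upper bound follows. $\square$

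### 4.2. The unreduced algorithm.

The growth with $n$ in Theorems 8 and 11 is absent when all constraints are kept.

PROPOSITION 12. *If $M=n$, then $T_\varepsilon\lesssim1$ with probability tending to one.*

*Proof.* Let $\hat b:=b/\|b\|$, and let $z:=a^T\hat b$ with $a$ uniform on the sphere. Suppose that

$$y=r\hat b+o(1),\qquad x_i=\frac\sigma n\big(\chi(a_i^T\hat b)+o(1)\big),$$

where $\sigma>0$, and where $r\in[0,1-\varepsilon/2]$ and the continuous function $\chi>0$ do not depend on $n$. By Lemma 1(i) and rotational symmetry about $b$,

$$\Delta y=\frac{\lambda\hat b+o(1)}\sigma,\qquad\tilde x_i=\frac{\tilde\chi(a_i^T\hat b)+o(1)}n,$$

where

$$\lambda:=\frac{\|b\|}{\mathbb E[\chi(z)z^2/(1-rz)]},\qquad\tilde\chi(z):=\frac{\lambda\chi(z)z}{1-rz}.$$

The starting point has this form, with $\sigma=1$.

When $\sigma=1$, the step increases $r$ by $\min\{\lambda,\max\{\beta(1-r),1-r-\lambda^2\}\}$. Also $\xi^+\to\min\{\lambda^2,\underline x\}$, so the next iterate has $\chi=1$ and $\sigma\asymp n$.

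When $\chi=1$ and $\sigma\asymp n$, the step leaves $r$ unchanged, and $n\xi^+\to\mathbb E\tilde\chi_-^2>0$. The next iterate has $\sigma=1$ and $\chi=\max\{\mathbb E\tilde\chi_-^2,\tilde\chi\}$, which is bounded uniformly for $r\le1-\varepsilon/2$.

Thus $\lambda\gtrsim1$ whenever $\sigma=1$. Every two iterations therefore increase $r$ by at least a fixed amount, until $r>1-\varepsilon/2$. $\square$

## 5. Discussion.

On problem (1.1) in fixed dimension, the iteration count of rPDAS is not governed by a single threshold above which $M$ is large enough. Let $m\ge5$, let $\varepsilon$ be small, and take a nonexceptional $\beta<\beta_c$. The count is bounded for $\gamma<2/(m+1)$, apart from the values excluded in Assumption 1. It becomes a power of $n$ as soon as $\gamma>2/(m+1)$, peaks at order $\sqrt n$ for $\gamma=1/2$, and is bounded again at $M=n$. For $1/2\le\gamma<1$, Theorem 11 gives $MT_\varepsilon\asymp n$. The additional iterations then cancel, up to a constant factor, the entire saving in forming the normal matrix.

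The two slowdowns have different causes. That of Theorem 11 comes from the scaling of the safeguard in (2.3). That of Theorem 8 is geometric: nearly parallel constraints yield a nearly tangential direction, and long steps use up the distance to the boundary too quickly. Theorem 7 shows that, for small working sets, a shorter step fraction is enough to avoid the latter.

These results concern the extrapolation of the experiments in [TAW06] and do not contradict them. Those experiments used $m=50$, $n=20000$, and $\underline x=10^{-4}$, so that $n^{1/(m-1)}\approx1.22$ and $\underline xM\le2$. Neither slowdown should be visible at that size.

Several cases remain open. We have not treated dimensions growing with $n$, bounded $M$, the exceptional and critical values of $\beta$ and $\gamma$, or $2/(m+1)<\gamma<1$ when $m\le4$. For $\beta>\beta_c$ and $\gamma<2/(m+1)$, the exact order of $T_\varepsilon$ is established only under the hypotheses of Theorem 9. The reduced predictor-corrector algorithm of [TAW06] would require a separate analysis.

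## Appendix. Proof of Lemma 1.

(i) The first claim follows from the law of large numbers, since the 1-Lipschitz functions on a compact set are totally bounded modulo constants. We have $n\hat x_i=a_i^Tv_n$, where $v_n:=n(AA^T)^{-1}b\to mb$ in probability. Thus $n\min_i\hat x_i\to-m\|b\|$ and $e^T\hat x\to0$. Hence $nx_i^0=\lambda_n+a_i^Tv_n$, with $\lambda_n\to\lambda:=\frac94m\|b\|$ in probability.

(ii) Take an $n^{-2}$-net of the sphere with $n^{O(1)}$ points. For a net point $\omega'$ and $j\in\{\pm1,\pm2\}$, let $C_j$ be the cap centered at $\omega'$ of measure $(1+j\zeta)M/n$. These caps have radii $(1+O(\zeta))\theta$, and distinct radii differ by $\gtrsim\theta\zeta$, which is much larger than $n^{-2}$.

For a fixed bounded function $f$, consider the sum of $f(\tau_i)$ over the $a_i$ in $C_j$, with $\tau_i$ taken relative to $\omega'$. This is a sum of $n$ independent bounded variables, with total variance $O(M)$. By Bernstein's inequality, it is within $\zeta M/2$ of its expectation, except with probability $\exp(-\Omega(\log^2n))$. A union bound makes this hold for all net points and all $f$ in any fixed finite family. We include in that family the constant 1, the coordinate functions, and a finite net of the 1-Lipschitz functions on the ball of radius 2 that vanish at the origin.

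Given $\omega$, choose $\omega'$ within $n^{-2}$ of it. The cap $C_{-1}$ contains fewer than $M$ of the $a_i$, and $C_1$ contains more than $M$. By the separation of the radii, $Q$ contains every index with $a_i\in C_{-2}$, and only indices with $a_i\in C_2$. This bounds $\|\tau_i\|$. It also shows that $Q$ differs from the index set of $C_{-2}$ by $O(\zeta M)$ elements. Replacing $\omega'$ by $\omega$ changes each $\tau_i$ by $O(n^{-2}/\theta)=o(\zeta)$.

For a uniform point of $C_{-2}$, the vector $\tau$ has mean zero by symmetry, and its distribution is within $o(1)$ of the uniform distribution on the unit ball of $\omega'^\perp$. The two remaining claims follow, on letting the mesh of the net of functions tend to zero slowly enough.

(iii) The first normal matrix $H$ satisfies

$$\frac nMH=\frac{\lambda_n}mI+\frac{Z_n}{\sqrt M},\qquad Z_n:=\frac1{\sqrt M}\sum_{i\le M}\Big[\lambda_n\Big(a_ia_i^T-\frac Im\Big)+(a_i^Tv_n)a_ia_i^T\Big].$$

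The third moments of $a_i$ vanish. By the central limit theorem and Slutsky's theorem, $Z_n$ converges in distribution to a centered Gaussian matrix $Z$. Hence $\|\Delta y^0\|\asymp n/M$ with probability tending to one.

Let $\hat b=b/\|b\|$, and let $P$ project on $b^\perp$. Expanding $H^{-1}b$ to first order shows that $\sqrt M$ times the angle between $\Delta y^0$ and $b$ converges in distribution to $(m/\lambda)\|PZ\hat b\|$. This limit is almost surely positive. Indeed, for a unit vector $w\perp b$, the Gaussian variable $w^TZ\hat b$ has variance

$$\mathbb E\big[(\lambda+ma^Tb)^2(a^Tw)^2(a^T\hat b)^2\big]>0.$$

The rescaled angle therefore lies in $[1/\log n,\ \log n]$ with probability tending to one. $\square$

## REFERENCES

- [BDGHL22] G. BONNET, D. DADUSH, U. GRUPEL, S. HUIBERTS, AND G. LIVSHYTS, *Asymptotic bounds on the combinatorial diameter of random polytopes*, in Proc. 38th International Symposium on Computational Geometry, 2022.
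- [Bor87] K. H. BORGWARDT, *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin, 1987.
- [HV93] L. A. HALL AND R. J. VANDERBEI, *Two-thirds is sharp for affine scaling*, Oper. Res. Lett., 13 (1993), pp. 197–201.
- [Kak14] S. KAKEYA, *On the partial sums of an infinite series*, Tôhoku Sci. Rep., 3 (1914), pp. 159–164.
- [LT19] M. P. LAIU AND A. L. TITS, *A constraint-reduced MPC algorithm for convex quadratic programming, with a modified active set identification scheme*, Comput. Optim. Appl., 72 (2019), pp. 727–768.
- [MV99] M. MURAMATSU AND R. J. VANDERBEI, *Primal-dual affine-scaling algorithms fail for semidefinite programming*, Math. Oper. Res., 24 (1999), pp. 149–175.
- [PO15] S. PARK AND D. P. O'LEARY, *A polynomial time constraint-reduced algorithm for semidefinite optimization problems*, J. Optim. Theory Appl., 166 (2015), pp. 558–571.
- [TAW06] A. L. TITS, P.-A. ABSIL, AND W. P. WOESSNER, *Constraint reduction for linear programs with many inequality constraints*, SIAM J. Optim., 17 (2006), pp. 119–146.
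- [TZ94] A. L. TITS AND J. L. ZHOU, *A simple, quadratically convergent algorithm for linear programming and convex quadratic programming*, in Large Scale Optimization, W. W. Hager, D. W. Hearn, and P. M. Pardalos, eds., Kluwer, Dordrecht, 1994, pp. 411–427.
- [Van95] R. J. VANDERBEI, *Affine-scaling trajectories associated with a semi-infinite linear program*, Math. Oper. Res., 20 (1995), pp. 163–174.
- [WNTO12] L. B. WINTERNITZ, S. O. NICHOLLS, A. L. TITS, AND D. P. O'LEARY, *A constraint-reduced variant of Mehrotra's predictor-corrector algorithm*, Comput. Optim. Appl., 51 (2012), pp. 1001–1036.
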